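# On the Optimality of Finite Differences in Derivative-Free Optimization.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based derivative-free methods reuse old function values in the hope of paying less than the $n$ evaluations that a finite difference gradient costs in dimension $n$. We give a general obstruction to such savings. Our main theorem takes any *chain*, the kind of function used to prove that $K$ gradients are necessary, and turns it into a function on which every deterministic method needs $Kn-O(\sqrt n)$ exact function values. For smooth convex problems this determines the complexity in high dimension, including the leading constant. For nonconvex problems it gives the complexity $\Theta(n\epsilon^{-7/4})$ under a Lipschitz Hessian, and $n\epsilon^{-5/3}$, up to a logarithm, under any higher order of smoothness. A second construction extends these lower bounds to randomized methods for Lipschitz second and third derivatives.

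## 1. Introduction.

Derivative-free optimization (DFO) seeks to minimize a function from its values alone [7]. The simplest approach is to run a gradient method with finite differences, which spends about $n$ evaluations on each gradient and then discards them. Model-based methods, such as those of Powell [17], keep the old values and typically add one or two per iteration.

Chaudhry and Scheinberg [5] proved that this economy need not harm the worst case. Their geometry-correcting method uses $O(n^2\epsilon^{-2})$ evaluations, and its random subspace version uses $O(n\epsilon^{-2})$, as finite differences do. The analysis is brought closer to Powell's algorithms in [6]. The opposite question remains: can reuse *improve* the worst case? After several gradients' worth of evaluations a method holds a great deal of data, and the smoother the objective is, the more this data might say about the next gradient.

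We study the problem
$$\min_{x\in\mathbb R^n}\phi(x),$$
with starting point $0$, optimal value $\phi^\star=\inf\phi$ and an exact zeroth-order oracle. Derivatives are measured in operator norm. We work under one of two assumptions.

**Assumption 1.1 (Lipschitz derivatives).** We have $\phi(0)-\phi^\star\le\Delta$, and $\nabla^i\phi$ is $L_i$-Lipschitz for $i=1,\dots,p$. We call this class $\mathcal F_p$. The error of a point $x$ is $\|\nabla\phi(x)\|$.

**Assumption 1.2 (Smoothness and convexity).** The function $\phi$ is convex, has an $L$-Lipschitz gradient and has a minimizer of norm at most $D$. We call this class $\mathcal C$. The error of $x$ is $\phi(x)-\phi^\star$.

Let $N_{\rm det}(n,\epsilon)$ be the least number of evaluations with which a deterministic method guarantees error at most $\epsilon$. The queries and the output may be arbitrary functions of earlier answers. Let $N_{\rm rand}(n,\epsilon)$ be the same quantity for measurable randomized methods that succeed with probability at least $1/2$ on every member of the class.

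The standard dimension-free lower bounds for gradient methods use chains, which are functions that disclose new directions one gradient at a time [4, 9, 14, 21]. Our main result, Theorem 3.2, makes each step along *any* smooth chain cost $n-O(\sqrt n)$ function values, at the price of an arbitrarily small perturbation. Together with a separate argument for randomized methods, it gives the following complexities for large $n$.

| Class | Function evaluations | Methods covered by the lower bound |
|---|---|---|
| $\mathcal C$ | $Kn+O(\sqrt n)$, where $K$ is the optimal number of gradients | deterministic |
| $\mathcal F_1$ | $\Theta(n\Delta L_1\epsilon^{-2})$ | deterministic |
| $\mathcal F_2$ | $\Theta(n\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4})$ | deterministic and randomized |
| $\mathcal F_3$ | $n\Delta L_1^{1/2}L_3^{1/6}\epsilon^{-5/3}$, up to a logarithm | deterministic and randomized |
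| $\mathcal F_p$, $p\ge4$ | $n\epsilon^{-5/3}$, up to a logarithm | deterministic |

In every row the upper bound comes from finite differences. For deterministic methods on $\mathcal F_p$ with $p\le3$, a dimension polynomial in $1/\epsilon$ suffices. Our randomized proof needs exponential dimension. Some condition on $n$ is necessary, since $\tilde O(n+n^{1/3}\epsilon^{-3/2})$ gradients suffice on $\mathcal F_2$ [1].

The closest earlier results treat particular classes. Kerger [10] proved a near-quadratic lower bound for nonsmooth convex problems with exact values, and Zhang et al. [20] covered randomized methods in that setting. Dorn et al. [8] give lower bounds for convex and convex-concave problems. Peng, Tang and Jia [15] use a hidden chain for smooth nonconvex problems with bounded curvature trace. For gradient oracles, the lower bounds $\epsilon^{-7/4}$ and $\epsilon^{-5/3}$ are due to Zhou [21], and the first was extended to randomized methods in [19]. To our knowledge, the general theorem, the leading constant for $\mathcal C$ and the factor $n$ for $p\ge2$ are new.

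The main difficulty is that the queries span $\mathbb R^n$ after $n$ evaluations, so a new direction can be only nearly orthogonal to them. This is enough if the hard function ignores small coordinates, an idea that goes back to Nemirovski [13]. Inserting such flat regions into a chain, however, destroys the bounds on its higher derivatives. We instead cancel the leaked information exactly, by interpolating it with quadratic forms of small Frobenius norm.

Section 2 gives the upper bounds and defines chains. Section 3 proves the main theorem, which Sections 4 and 5 apply to convex and nonconvex problems. Section 6 treats randomized methods.

## 2. Finite differences and chains.

We first check that any gradient method, even a discontinuous one, has a finite difference counterpart.

**Lemma 2.1 (Gradients can be replaced by finite differences).** *Suppose that on $\mathcal F_p$ or $\mathcal C$, in dimension $n$, a deterministic method guarantees error at most $\epsilon'$ using $K$ evaluations of $(\phi,\nabla\phi)$. Then $N_{\rm det}(n,\epsilon)\le K(n+1)+1$ for every $\epsilon>\epsilon'$.*

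*Proof.* After one evaluation we may assume $\phi(0)=0$. For $\tau>0$ consider the following game. A player names $K$ points in turn, an opponent answers each with a value and a vector, and the player then names an output. The opponent wins if some member of the class has error greater than $\epsilon$ at the output and has values and gradients within $\tau$ of all the answers. The game has finitely many moves, so one side has a winning strategy.

If the player wins for some $\tau$, we are done, because forward differences with a small fixed step give $\tau$-accurate gradients on the whole class.

Otherwise, take winning opponents for a sequence $\tau_i\to0$. Put the first query of the gradient method to all of them. Their answers are bounded, so they converge along a subsequence. Return the limit to the method, and repeat with its next query. At the end, each remaining opponent supplies a function $\phi_i$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly, with its gradients, to a member of the class. This limit agrees exactly with the answers given to the method and has error at least $\epsilon$ at its output, a contradiction. ∎

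For $p\le3$ define
$$K_p(\epsilon)=\Delta L_1^{1/2}L_p^{1/(2p)}\epsilon^{-3/2-1/(2p)}.$$
The exponents of $1/\epsilon$ are $2$, $7/4$ and $5/3$. For small $\epsilon$, deterministic first-order methods need $O(K_1)$ calls on $\mathcal F_1$ (gradient descent), $O(K_2)$ calls on $\mathcal F_2$ [12], and $O(K_3\log(L_1\Delta/\epsilon^2))$ calls on $\mathcal F_3$ [3]. Since $\mathcal F_p\subset\mathcal F_3$ for $p\ge4$, Lemma 2.1 gives all the nonconvex upper bounds in the table.

The next definition is a block version of the zero-chains of [4].

**Definition 2.2 (Chain).** Let $\{0\}=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_K=\mathbb R^d$ be subspaces. A $C^2$ function $\psi$ on $\mathbb R^d$ is a *chain of depth $K$* for these subspaces if
$$y\in V_{j-1}\ \Longrightarrow\ \nabla\psi(y)\in V_j,\qquad j=1,\dots,K.$$

A method that moves in the span of its gradients needs $K$ of them to leave $V_{K-1}$.

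We use an orthonormal basis $e_1,\dots,e_d$ in which each $V_j$ is a coordinate subspace. The *level* $\ell(a)$ of a coordinate is the least $j$ with $e_a\in V_j$. We write $P_j$ for the orthogonal projection onto $V_j$.

## 3. Hiding a chain from function values.

Let $\mathcal I$ be the set of pairs $(a,b)$ with $\ell(b)\in\{\ell(a)-1,\ell(a)\}$. Beyond the first level, a chain can be written in terms of the products $y_ay_b$ over these pairs.

**Lemma 3.1 (Expansion of a chain).** *Every chain satisfies*
$$\psi(y)=\psi(0)+\sum_{\ell(a)=1}\partial_a\psi(0)\,y_a+\sum_{(a,b)\in\mathcal I}h_{ab}(y)\,y_ay_b,$$
*where, with $i=\ell(b)$,*
$$h_{ab}(y)=\int_0^1\omega_{ab}(t)\,\partial_a\partial_b\psi\big((1-t)P_{i-1}y+tP_iy\big)\,dt. \tag{3.1}$$
*Here $\omega_{ab}(t)=1-t$ if $\ell(a)=\ell(b)$, and $\omega_{ab}(t)=1$ otherwise. In particular, $h_{ab}$ depends only on coordinates of level at most $\ell(b)$.*

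*Proof.* Taylor's formula gives
$$\psi(P_jy)-\psi(P_{j-1}y)=\sum_{\ell(a)=j}\partial_a\psi(P_{j-1}y)\,y_a+\sum_{\ell(a)=\ell(b)=j}h_{ab}(y)\,y_ay_b.$$
If $\ell(a)=j\ge2$, the chain property gives $\partial_a\psi(P_{j-2}y)=0$. Integrating from $P_{j-2}y$ to $P_{j-1}y$ then yields $\partial_a\psi(P_{j-1}y)=\sum_{\ell(b)=j-1}h_{ab}(y)y_b$. Now sum over $j$. ∎

In the main theorem the chain may depend on the query point $x$. This will let us include a cutoff.

**Theorem 3.2 (Each level costs $n-O(\sqrt n)$ evaluations).** *Let $\Psi:\mathbb R^n\times\mathbb R^d\to\mathbb R$ be such that all the functions $\Psi(x,\cdot)$ are chains for the same subspaces $V_0,\dots,V_K$. Let $h_{ab}(x,\cdot)$ be their coefficients (3.1). For $\delta>0$ put*
$$k=\big\lceil 2d^2\sqrt{Kn}/\delta\big\rceil,\qquad q=n-d-k,$$
*and assume $q\ge1$. For every deterministic method there are $U\in\mathbb R^{n\times d}$ with orthonormal columns and symmetric matrices $Q_{ab}$ with $\sum_{\mathcal I}\|Q_{ab}\|_F\le\delta$ such that the following holds. When the method is applied to*
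$$\phi(x)=\Psi(x,U^Tx)-\sum_{(a,b)\in\mathcal I}h_{ab}(x,U^Tx)\;x^TQ_{ab}x, \tag{3.2}$$
*then, for $j=1,\dots,K$, each of its first $jq$ queries $x$ satisfies*
$$\operatorname{dist}(U^Tx,V_{j-1})\le\sqrt\delta\,\|x\|.$$

*Proof.* We divide the queries into $K$ phases of length $q$. The columns $u_a$ of $U$ with $\ell(a)=j$ will be chosen just after phase $j$.

*The corrections.* Let $\Pi_j$ be the orthogonal projection, in the Frobenius inner product, onto the span of the matrices $xx^T$ with $x$ queried in phases $1,\dots,j$. Define
$$Q_{ab}=\Pi_{\ell(b)}(u_au_b^T),\qquad r_{ab}(x)=(u_a^Tx)(u_b^Tx)-x^TQ_{ab}x.$$
Then
$$r_{ab}(x)=0\quad\text{for every query }x\text{ of phases }1,\dots,\ell(b). \tag{3.3}$$
For $\ell(a)=j$, set
$$\lambda_a(x)=\begin{cases}\partial_{y_a}\Psi(x,0)\,u_a^Tx,&j=1,\\[2pt] \sum_{\ell(b)=j-1}h_{ab}(x,U^Tx)\,r_{ab}(x),&j\ge2,\end{cases}$$
and let
$$E_j(x)=\sum_{\ell(a)=j}\lambda_a(x)+\sum_{\ell(a)=\ell(b)=j}h_{ab}(x,U^Tx)\,r_{ab}(x).$$
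By Lemma 3.1, the function (3.2) equals $\Psi(x,0)+E_1(x)+\dots+E_K(x)$. The term $E_j$ is determined by the queries of the first $j$ phases and the columns of level at most $j$.

*The answers and the columns.* During phase $j$ we answer a query $x$ by
$$\Psi(x,0)+E_1(x)+\dots+E_{j-1}(x).$$
After the phase we choose the columns of level $j$ one at a time. For fixed $x$, the number $\lambda_a(x)$ is a linear function of $u_a$ whose coefficients are already determined. We require $\lambda_a(x)=0$ at the $q$ queries of phase $j$, and we require $u_a$ to be orthogonal to all earlier columns.

These are at most $q+d$ homogeneous linear equations, so they have $k$ orthonormal solutions $z_1,\dots,z_k$. We take
$$u_a=k^{-1/2}(\pm z_1\pm\dots\pm z_k)$$
with independent uniform signs. The probability space is finite, so no measurability of the method is needed.

For every choice of signs, $E_j$ vanishes at all queries of phases $1,\dots,j$. Indeed, $\lambda_a$ vanishes in phase $j$ by construction and in earlier phases by (3.3), and the remaining terms of $E_j$ vanish by (3.3). Hence every answer is the exact value of $\phi$.

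*The size of the corrections.* Fix $(a,b)\in\mathcal I$ and condition on everything up to the end of phase $\ell(b)$. At that time neither $u_a$ nor $u_b$ has been drawn. Let $X_1,\dots,X_N$ be an orthonormal basis of the range of $\Pi_{\ell(b)}$. These matrices are symmetric, $N\le Kn$, and
$$\|Q_{ab}\|_F^2=\sum_{i=1}^N(u_a^TX_iu_b)^2.$$

Given its past, each column $u$ satisfies $\mathbb E\,uu^T=Z/k\preceq I/k$, where $Z$ is the projection onto the span of its vectors $z_1,\dots,z_k$. If $a\ne b$, we average first over the later column and then over the earlier one. This gives
$$\mathbb E(u_a^TX_iu_b)^2\le\|X_i\|_F^2/k^2=1/k^2.$$
If $a=b$, expanding in the signs gives
$$\mathbb E\big[(u_a^TX_iu_a)^2\mid\text{past}\big]\le\frac{\langle X_i,Z\rangle^2+2}{k^2},$$
and $\sum_i\langle X_i,Z\rangle^2\le\|Z\|_F^2=k$. In both cases $\mathbb E\|Q_{ab}\|_F^2\le(k+2N)/k^2\le3Kn/k^2$. Therefore
$$\mathbb E\sum_{\mathcal I}\|Q_{ab}\|_F\le\frac{d^2\sqrt{3Kn}}{k}\le\delta,$$
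and we fix signs for which the sum is at most $\delta$.

Finally, if $x$ is queried in one of the first $j$ phases, (3.3) gives
$$\operatorname{dist}(U^Tx,V_{j-1})^2=\sum_{\ell(a)\ge j}(u_a^Tx)^2=\sum_{\ell(a)\ge j}x^TQ_{aa}x\le\delta\|x\|^2.\qquad∎$$

The proof explains why old values do not help. The values of the current phase act on the next direction as linear equations in $n$ unknowns. All older values see it only through products of two new directions, and these products range over a space of dimension of order $n^2$.

### 3.1. Controlling the perturbation on the whole space.

If $\psi$ is smooth and $\Psi(x,y)=\psi(y)$, the correction in (3.2) is small on bounded sets. To control it globally we use the following growth condition.

**Assumption 3.3.** The function $\psi$ is a chain of depth $K$ on $\mathbb R^d$ of the form $\psi(y)=\frac12y^TAy+g(y)$, where $\mu I\preceq A\preceq BI$ and $0<\mu\le1\le B$. The function $g$ is $C^\infty$, with $g(0)=0$ and $\|\nabla^ig\|\le B$ for $1\le i\le p+3$.

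For $t\in[0,1]$ define
$$\psi_{U,t}(x)=\tfrac\mu2\|x-UU^Tx\|^2+\tfrac12y^TAy+t\,g(y),\qquad y=U^Tx.$$
Fix a smooth cutoff $\chi(x)=\chi_0(\|x\|^2)\in[0,1]$ that equals $1$ for $\|x\|\le1$ and $0$ for $\|x\|\ge2$. Its derivatives are bounded independently of $n$.

**Lemma 3.4 (Global form).** *Let Assumption 3.3 hold and let $0<\eta\le\mu$. There are $R\ge1$ and $C_\eta$, independent of $n$ and bounded by polynomials in $d$, $B$ and $1/\eta$, with the following property. For every deterministic method that uses at most $Kn-C_\eta\sqrt n$ evaluations, there are $U$ and $\phi\in C^\infty(\mathbb R^n)$ with $\phi(0)=0$ such that:*

1. *For each $x$ there is $t\in[0,1]$ with $\|\nabla^i\phi(x)-\nabla^i\psi_{U,t}(x)\|\le\eta$ for $2\le i\le p+1$.*
2. *If $\|x\|\le R$, then $|\phi(x)-\psi_{U,1}(x)|\le\eta$ and $\|\nabla\phi(x)-\nabla\psi_{U,1}(x)\|\le\eta$.*
3. *If $\|x\|\ge R$, then $\phi(x)\ge B$ and $\|\nabla\phi(x)\|\ge B$.*
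4. *The output $\hat x$ of the method on $\phi$ satisfies $\|\hat x\|\ge R$ or $\operatorname{dist}(U^T\hat x,V_{K-1})\le\eta$.*

*Proof.* Constants in this proof depend only on $p$. Since $Ay=\lim_{s\to\infty}\nabla\psi(sy)/s$, the quadratic part of $\psi$ is a chain, and hence so is $g$. We apply Theorem 3.2 to
$$\Psi(x,y)=\tfrac\mu2(\|x\|^2-\|y\|^2)+\tfrac12y^TAy+\chi(x/R)\,g(y),$$
with $R=C_1B/\eta$ and $\delta=\eta^2/(C_2BR^2)$ for large constants $C_1$ and $C_2$.

Take $C_\eta=K(d+2)+2d^2K^{3/2}/\delta$. Then $Kn-C_\eta\sqrt n\le Kq-1$. If $q<1$ there is nothing to prove. Otherwise the output can be counted among the first $Kq$ queries, and property 4 follows from $\sqrt\delta R\le\eta$.

By (3.1), each $h_{ab}(x,y)$ is a constant of size at most $B$, plus $\chi(x/R)$ times a function of $y$ whose derivatives of orders $0,\dots,p+1$ are bounded by $B$. The correction in (3.2) therefore has two parts. One is a quadratic form whose matrix has norm at most $B\delta$. The other is supported in $\|x\|\le2R$, and its derivatives of orders $0,\dots,p+1$ are at most $C\delta BR^2$. This proves property 2.

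For $i\ge2$, the terms of $\nabla^i[\chi(x/R)g(U^Tx)]$ in which $\chi$ is differentiated have total norm at most $CB/R$, because $|g(y)|\le B\|y\|$. This proves property 1 with $t=\chi(x/R)$.

Finally, $\phi$ is the sum of a quadratic form with Hessian at least $\frac\mu2I$ and a function that vanishes at $0$ and has gradient at most $CB$. Thus
$$\phi(x)\ge\tfrac\mu4\|x\|^2-CB\|x\|,\qquad\|\nabla\phi(x)\|\ge\tfrac\mu2\|x\|-CB.$$
Since $\mu R\ge C_1B$, property 3 follows. ∎

## 4. Exact complexity of smooth convex problems.

Put $\theta_{-1}=0$. For $i\ge0$, let $\theta_i$ and $\Theta_i$ be the positive roots of
$$\theta_i^2-\theta_i=\theta_{i-1}^2,\qquad\Theta_i^2-\Theta_i=2\theta_{i-1}^2,$$
and let $\epsilon_i=LD^2/(2\Theta_i^2)$. The optimized gradient method of Kim and Fessler [11] guarantees error at most $\epsilon_K$ on $\mathcal C$ with $K$ gradients. Drori [9] showed that this is optimal among deterministic first-order methods in high dimension.

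**Theorem 4.1.** *Let $K\ge1$ and $\epsilon_K<\epsilon<\epsilon_{K-1}$. There is $C$, independent of $n$, such that on $\mathcal C$*
$$Kn-C\sqrt n\le N_{\rm det}(n,\epsilon)\le K(n+1)+1.$$

*Proof.* The upper bound is Lemma 2.1. The complexity depends on $L$, $D$ and $\epsilon$ only through $\epsilon/(LD^2)$. For the lower bound we may therefore take $L=D=1$ and allow arbitrarily small losses in all three parameters.

*The chain.* We use Drori's parameters. Let $M=K-1$, index the coordinates of $\mathbb R^K$ by $0,\dots,M$, and let $V_j$ be spanned by the first $j$ of them. Starting from $\zeta_0>0$, define
$$\beta_i^2=\frac{\zeta_i}{2\theta_i},\quad\zeta_{i+1}=\zeta_i-\beta_i^2\quad(i<M),\qquad\beta_M^2=\frac{\zeta_M}{\Theta_M}.$$
The identity $(4\theta_{j-1}^2+2\theta_j)\zeta_j=4\theta_j^2\zeta_{j+1}$ gives, by induction, $\sum_{i<j}\zeta_i^2/\beta_i^2=4\theta_{j-1}^2\zeta_j$ for $j\le M$. Hence $y^\star=(-\zeta_i/\beta_i)_i$ satisfies
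$$\|y^\star\|^2=\Theta_M(2\Theta_M-1)\zeta_M.$$
We choose $\zeta_0$ so that $\|y^\star\|=1$.

For $s\ge0$ let
$$g_s(y)=\max_{\alpha\ge0,\ \sum\alpha_i\le1}\ \sum_{i=0}^M\Big[\alpha_i(\beta_iy_i+\zeta_i-is)-\tfrac12\beta_i^2\alpha_i^2\Big].$$
This is the conjugate of a $1$-strongly convex function of $(\beta_i\alpha_i)_i$ with bounded domain. So $g_s$ is convex and Lipschitz, and its gradient is $1$-Lipschitz and equals $(\beta_i\alpha_i)_i$ at the maximizer. Also $g_0\ge0=g_0(y^\star)$. Taking $\alpha_M=1$ shows that
$$g_0(y)\ge\zeta_M-\tfrac12\beta_M^2=\epsilon_{K-1}\qquad\text{for }y\in V_{K-1}. \tag{4.1}$$

Let $s>0$ and suppose $|\beta_iy_i|\le s/3$ for all $i\ge j$. If $\alpha_i>0$ for some $i>j$, moving mass from $\alpha_i$ to $\alpha_j$ increases the objective at a rate of at least
$$\zeta_j-\beta_j^2-\zeta_i+s-\tfrac23s>0.$$
Thus $\nabla g_s\in V_{j+1}$ in a uniform neighborhood of $V_j$. Convolving $g_s$ with a smooth probability density of sufficiently small support therefore gives a chain $\tilde g$. It has $0\preceq\nabla^2\tilde g\preceq I$ and bounded derivatives of every positive order.

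*The hard function.* Fix a small $\mu>0$. Choose $s$ and the support so small that $|\tilde g-g_0|\le\mu^2$. Apply Lemma 3.4 with $p=1$, $A=\mu I$, $g=\tilde g-\tilde g(0)$ and $\eta=\mu^2$.

Property 1 gives $0\preceq\nabla^2\phi\preceq(1+2\mu)I$. Property 2 gives
$$\Big|\phi(x)+\tilde g(0)-g_0(U^Tx)-\tfrac\mu2\|x\|^2\Big|\le2\mu^2\qquad\text{for }\|x\|\le R. \tag{4.2}$$
By property 3, $\phi$ has a minimizer $x^\star$ in this ball. Comparing it with $Uy^\star$ in (4.2), we get $\phi^\star+\tilde g(0)\le\mu/2+2\mu^2$ and $\|x^\star\|^2\le1+8\mu$.

If $\|\hat x\|<R$, then property 4, (4.1) and (4.2) give $\phi(\hat x)-\phi^\star\ge\epsilon_{K-1}-O(\mu)$. The same bound holds at $0$. It therefore also holds when $\|\hat x\|\ge R$, since then $\phi(\hat x)>\phi(0)$. Taking $\mu$ small completes the proof. ∎

Consequently, for every noninteger $t>0$, the best deterministic worst case error after $\lfloor tn\rfloor$ evaluations tends to $\epsilon_{\lfloor t\rfloor}$ as $n\to\infty$. Even if the model is updated after every evaluation, the optimal guarantee improves only at multiples of $n$.

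**Remark 4.2.** This staircase is special to deterministic methods. For $t<1$, take one gradient step in a uniformly random subspace of dimension $\lfloor tn\rfloor$, as in the subspace methods of [5]. With high probability it lowers $\phi$ by at least $(t-o(1))\|\nabla\phi(0)\|^2/(2L)$. Since $\|\nabla\phi(0)\|\ge(\phi(0)-\phi^\star)/D$, the resulting error is at most $(1-t/4+o(1))\epsilon_0$.

## 5. Nonconvex problems with Lipschitz derivatives.

For stationarity, the transfer from chains to function values also loses arbitrarily little in the constants of the class.

**Theorem 5.1.** *Let $\psi$ satisfy Assumption 3.3, and let it satisfy Assumption 1.1 with constants strictly smaller than $\Delta,L_1,\dots,L_p$. Suppose $\|\nabla\psi\|\ge\epsilon'>\epsilon$ on $V_{K-1}$. Then $N_{\rm det}(n,\epsilon)\ge Kn-C\sqrt n$ on $\mathcal F_p$, with $C$ independent of $n$.*

*Proof.* Let $L_i'<L_i$ be the constants of $\psi$. We have $\mu\le\|A\|\le L_1'$, because $Ay=\lim_{s\to\infty}\nabla\psi(sy)/s$. The Hessian of $\psi_{U,t}$ is block diagonal, with blocks $\mu I$ and $(1-t)A+t\nabla^2\psi$. Its higher derivatives come from $tg$ alone. Hence $\|\nabla^{i+1}\psi_{U,t}\|\le L_i'$ for $1\le i\le p$.

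For small $\eta$, properties 1–3 of Lemma 3.4 now show that $\phi\in\mathcal F_p$. If $\|\hat x\|\ge R$, then $\|\nabla\phi(\hat x)\|\ge B\ge\|\nabla\psi(0)\|>\epsilon$. Otherwise, properties 2 and 4 give
$$\|\nabla\phi(\hat x)\|\ge\|\nabla\psi(U^T\hat x)\|-\eta\ge\epsilon'-(L_1+1)\eta>\epsilon.\qquad∎$$

### 5.1. An explicit chain.

The following chain combines the path blocks of Zhou [21] with product gates like those of Carmon et al. [4]. We give the details because Section 6 also needs them. From now on, $c$ and $C$ denote positive absolute constants.

Let $m,T\ge1$ be integers, and write $y=(y_1,\dots,y_T)$ with blocks $y_s\in\mathbb R^{3m}$. Let $J_0$ be the adjacency matrix of the path on $3m$ vertices, and put
$$\omega=2+m^{-2},\qquad A_0=m^2(\omega I-J_0),\qquad\gamma=1/144.$$
Let $v\in\mathbb R^{3m}$ equal $m^{-1/2}$ on the first $m$ coordinates and zero elsewhere. Define $w$ in the same way on the last $m$ coordinates.

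Fix smooth, nonnegative, nondecreasing functions $G$ and $H$ whose derivatives have compact support. We require $G=0$ on $(-\infty,\gamma/4]$, $G=1$ on $[\gamma/2,\infty)$, and $H'=1$ on $[-1,1]$. Define
$$\psi(y)=\frac12\sum_{s=1}^Ty_s^TA_0y_s+g(y),\qquad g(y)=-\sum_{s=1}^TG(w^Ty_{s-1})\,H(v^Ty_s), \tag{5.1}$$
where $G(w^Ty_0)$ means $1$.

We have $I\preceq A_0\preceq5m^2I$. The summands of $g$ act on mutually orthogonal subspaces, so
$$-CT\le g\le0,\qquad\|\nabla g\|\le C\sqrt T,\qquad\|\nabla^ig\|\le C\quad(2\le i\le6). \tag{5.2}$$

**Lemma 5.2 (A small gradient opens every gate).** *The function (5.1) is a chain of depth $K=T(m+2)$, with $w^Ty_T=0$ on $V_{K-1}$. Moreover, $\|\nabla\psi(y)\|>\gamma/4$ whenever $w^Ty_T\le\gamma/4$.*

*Proof.* Order the levels block by block. In each block, the first $m$ coordinates form one level, each of the next $m$ forms its own level, and the last $m$ form one level. The quadratic term couples only equal or adjacent levels. For $s\ge2$, the $s$th summand of $g$ involves two adjacent levels, and its gradient is zero when the earlier level vanishes. The first summand involves only level one. This proves the first claim.

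Define $\vartheta>0$ by $2\cosh\vartheta=\omega$, so that $\vartheta\le1/m$. For $i\le j$,
$$(\omega I-J_0)^{-1}_{ij}=\frac{\sinh(i\vartheta)\sinh((3m+1-j)\vartheta)}{\sinh\vartheta\,\sinh((3m+1)\vartheta)}\ge\frac{i(3m+1-j)}{36m}.$$
Here we used that $\sinh(u)/u$ is increasing and at least $1$, and that $\sinh(1)\sinh(4)/4<9$. Summing over $i\le m$ and $j>2m$ gives $w^TA_0^{-1}v\ge\gamma$. By symmetry $w^TA_0^{-1}w=v^TA_0^{-1}v$, so the Cauchy–Schwarz inequality also gives $w^TA_0^{-1}w\ge\gamma$.

Suppose $\|\nabla\psi(y)\|\le\gamma/4$ and $G(w^Ty_{s-1})=1$. The gradient in block $s$ shows that
$$y_s=A_0^{-1}(\alpha v+\beta w)+e,\qquad\alpha=H'(v^Ty_s)\ge0,\quad\beta\ge0,\quad\|e\|\le\gamma/4.$$
If $\alpha+\beta<3/4$, then $|v^Ty_s|<1$ and so $\alpha=1$, a contradiction. Hence $w^Ty_s\ge\frac34\gamma-\frac14\gamma=\frac12\gamma$, and $G(w^Ty_s)=1$. By induction, $w^Ty_T\ge\gamma/2$. ∎

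### 5.2. Complexity implications.

**Theorem 5.3.** *Fix $p,\Delta,L_1,\dots,L_p$ and let $\epsilon$ be sufficiently small.*

1. *If $p\le3$, then $N_{\rm det}(n,\epsilon)\ge c\,nK_p(\epsilon)$ for all $n$ above a polynomial in $1/\epsilon$.*
2. *If $p\ge4$, then $N_{\rm det}(n,\epsilon)\ge c'n\epsilon^{-5/3}$ for all sufficiently large $n$, with $c'>0$ independent of $n$ and $\epsilon$.*

*Proof.* For $p\le3$, consider $(8\epsilon r/\gamma)\psi(y/r)$ with $\psi$ from (5.1). Its gradient has norm greater than $2\epsilon$ on $V_{K-1}$. Its initial gap is at most $C\epsilon rT$, its Hessian has norm at most $C\epsilon m^2/r$, and its derivative of order $i+1$ has norm at most $C\epsilon/r^i$ for $i=2,3$. Choose
$$r=C_0(\epsilon/L_p)^{1/p},\qquad m=\big\lfloor c_0\sqrt{L_1r/\epsilon}\big\rfloor,\qquad T=\big\lfloor c_0\Delta/(\epsilon r)\big\rfloor, \tag{5.3}$$
with $c_0$ small and then $C_0$ large. For small $\epsilon$, the function satisfies Assumption 1.1 with all constants halved, and $mT\ge cK_p(\epsilon)$.

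After a constant is subtracted, Theorem 5.1 applies. The quantities $d$, $B$ and $1/\eta$ in Lemma 3.4 can all be taken polynomial in $1/\epsilon$. This proves the first statement.

For $p\ge4$ we use the construction behind the main theorem of [21]. For small $\epsilon$, it provides a chain in $\mathcal F_p$ of depth $K=\Omega(\epsilon^{-5/3})$ whose gradient has norm greater than $\epsilon$ on $V_{K-1}$. The subspaces $V_j$ are spanned by the block-layer coordinate sets of that paper. Up to scaling and an additive constant, the function is
$$\frac12\sum_{s=1}^T\|z_s-u_{s-1}b\|_{M}^2+\frac\kappa2u_T^2+\tau\sum_{s=1}^T\Upsilon(u_s),\qquad u_0=1,\quad u_s=a^Tz_s.$$
Here $a$ and $b$ are fixed vectors, $M\succ0$, $\kappa,\tau>0$, and $\Upsilon'(u)=120u^2(u-1)/(1+u^2/\rho^2)$ for some $\rho\ge1$.

The function $\Upsilon(u)-60\rho^2u^2$ has bounded derivatives of all positive orders. Replacing $\Upsilon(u)$ by $60\rho^2u^2$ and $u_0$ by $0$ gives a nonnegative quadratic form. It is positive definite, since it vanishes only if every $u_s$, and hence every $z_s$, is zero. Thus Assumption 3.3 holds. Take this chain for the halved constants and accuracy $2\epsilon$, and apply Theorem 5.1. ∎

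## 6. Randomized methods.

Against a randomized method the function must be fixed in advance, and every evaluation may reveal a little about the next direction. We therefore replace the corrections $Q_{ab}$ by one random matrix of constant size. We then show that information moves along the chain by only $O(1/n)$ coordinates per evaluation. Hiding directions in a Wigner matrix and tracking the information about them follows the approach of Simchowitz, El Alaoui and Recht [18] for matrix-vector queries.

### 6.1. Masking the chain.

Let $d=3mT$, and let $J$ be block diagonal with $T$ copies of $J_0$. Let $\Xi\in\mathbb R^{n\times d}$ have independent columns $\xi_j\sim N(0,I/n)$. Independently, let $W$ be a symmetric Gaussian matrix with $\langle X,W\rangle\sim N(0,2\|X\|_F^2/n)$ for every symmetric $X$. With $g$ from (5.1), define
$$\phi(x)=\tfrac12x^TMx+\chi(x/R)\,g(\Xi^Tx),\qquad M=m^2\big(zI-W-\Xi J\Xi^T\big). \tag{6.1}$$
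Here $z=\omega+\omega^{-1}$, and $R$ is a large constant multiple of $T$. We write $y=\Xi^Tx$, and let $n\to\infty$ with $m$ and $T$ fixed.

**Lemma 6.1 (Masking preserves the chain's estimates).** *With probability tending to one,*
$$\phi(0)-\phi^\star\le CT,\qquad\|\nabla^2\phi\|\le Cm^2,\qquad\|\nabla^3\phi\|,\ \|\nabla^4\phi\|\le C,$$
*and $\|\nabla\phi(x)\|\ge\gamma/72$ whenever $\|x\|\ge R$ or $w^Ty_T\le\gamma/4$.*

*Proof.* The spectral distribution of $W$ converges in probability to the semicircle law on $[-2,2]$, and $\|W\|\to2$ [2]. Hence $n^{-1}\operatorname{tr}(zI-W)^{-1}\to1/\omega$. Since $\Xi$ is Gaussian and independent of $W$,
$$S:=\Xi^T(zI-W)^{-1}\Xi\to\omega^{-1}I,\qquad\|\Xi\|\to1$$
in probability. All the estimates below hold with probability tending to one.

We have $zI-W\succeq0.4I$ and $\|y\|^2\le\|S\|\,x^T(zI-W)x$. Since $\|J\|\le2$ and $m^2(1-2/\omega)=1/\omega\ge1/3$,
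$$x^TMx\ge m^2(1-2\|S\|)\,x^T(zI-W)x\ge\|x\|^2/10.$$
Also $\|M\|\le8m^2$. The bounds on the gap and on the derivatives now follow from (5.2). For $\|x\|\ge R$, the gradient has norm at least $R/10-C\sqrt T-CT/R\ge1$.

For $\|x\|<R$ we have $\nabla\phi(x)=m^2(zI-W)x+\Xi(\nabla g(y)-m^2Jy)$. Therefore
$$S^{-1}\Xi^T(zI-W)^{-1}\nabla\phi(x)=\nabla\psi(y)+m^2(S^{-1}-\omega I)y.$$
The matrix on the left has norm at most $9$, and the last term has norm at most $\gamma/8$. Lemma 5.2 completes the proof. ∎

### 6.2. Complexity analysis under random masking.

Fix the random seed of a method, and divide its queries into $T$ stages of length $t_0=\lfloor mn/60\rfloor$. We first study a truncated oracle that, in stage $s$, keeps only the first $s$ summands of $g$.

These summands depend only on the columns of $\Xi$ in blocks $1,\dots,s-1$ and the first $m$ columns of block $s$. We call those columns *exposed* in stage $s$, and the others *hidden*.

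**Lemma 6.2 (Information moves slowly).** *Let $\xi_j$ be one of the last $m$ columns of a block $r\ge s$. For large $n$, under the truncated oracle, the mutual information between $\xi_j$ and the list of queries of stage $s$ is at most $n2^{-m/2}/4$.*

*Proof.* Apply Gram–Schmidt to the matrices $x_tx_t^T$, obtaining $X_1,X_2,\dots$, with $X_t=0$ for a dependent query. Put
$$Z_t=\langle X_t,\,W+\Xi J\Xi^T\rangle.$$
The query $x_t$ and the matrix $X_t$ are functions of $Z_1,\dots,Z_{t-1}$ and the exposed columns. Given $\Xi$ and the past, $\langle X_t,W\rangle$ is $N(0,2/n)$ unless $X_t=0$.

As long as $\xi_j$ is hidden, define
$$I_j(t)=I(\xi_j;\,Z_1,\dots,Z_t\mid\xi_{-j}),$$
where $\xi_{-j}$ denotes all the other columns. Since the columns are independent, $I_j(t)$ bounds the information about $\xi_j$ in any function of $(Z_1,\dots,Z_t,\xi_{-j})$.

Write $i\sim j$ if $J_{ij}=1$, and let $\nu_j=\sum_{i\sim j}\xi_i$. Because $J$ has zero diagonal, $\xi_j$ enters $Z_t$, given the past, only through the term $2\xi_j^TX_t\nu_j$. Given $\xi_{-j}$, we thus have adaptive linear observations of a Gaussian vector with Gaussian noise. The posterior of $\xi_j$ is Gaussian with covariance at most $I/n$. Hence
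$$I_j(t)-I_j(t-1)\le\tfrac12\mathbb E\ln\big(1+2\|X_t\nu_j\|^2\big)\le2\sum_{i\sim j}\mathbb E\|X_t\xi_i\|^2. \tag{6.2}$$

If $\xi_i$ is exposed, then $\mathbb E\|X_t\xi_i\|^2\le\mathbb E\|\xi_i\|^2=1$.

If $\xi_i$ is hidden, we use the Donsker–Varadhan inequality [16],
$$\mathbb EF(X,\xi)\le I(X;\xi)+\ln\mathbb Ee^{F(X,\xi')},$$
where $\xi'$ is an independent copy of $\xi$. For $\|X\|_F\le1$, Jensen's inequality gives $\mathbb E\exp(n\|X\xi'\|^2/4)\le\sqrt2$. Therefore
$$\mathbb E\|X_t\xi_i\|^2\le\tfrac4n\big(I_i(t-1)+1\big).$$

Set $a_i(t)=4(I_i(t)+1)/n$ for hidden columns. Set $a_i=1$ from the start of the stage in which $\xi_i$ is exposed. Then (6.2) gives, for hidden $j$,
$$a_j(t)\le a_j(t-1)+\frac8n\sum_{i\sim j}a_i(t-1),\qquad a_j(0)=\frac4n. \tag{6.3}$$

Different blocks are not adjacent. Until stage $r$ begins, every column of block $r$ is hidden, so (6.3) yields
$$a_j(t)\le\frac4ne^{16t/n}\le\frac4ne^{mT}\le2^{-2m}$$
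in that block, for large $n$. This proves the lemma for $r>s$.

During stage $s$, number the columns of block $s$ from $1$ to $3m$, and let
$$u(t)=\max_{m\le j\le3m}2^{j-m}a_j(t).$$
At the start of the stage $u=1$. By (6.3), $u(t)\le(1+20/n)u(t-1)$. Thus $u\le e^{m/3}\le2^{m/2}$ throughout the stage, and so $a_j\le2^{-m/2}$ for $j>2m$. ∎

**Theorem 6.3.** *Let $p\in\{2,3\}$, fix $\Delta,L_1,\dots,L_p$, and let $\epsilon$ be sufficiently small. Then $N_{\rm rand}(n,\epsilon)\ge c\,nK_p(\epsilon)$ on $\mathcal F_p$ for all sufficiently large $n$.*

*Proof.* Consider a method with fewer than $Tt_0$ evaluations, and count its output as a query. Call a query $x$ of stage $s$ *premature* if $\|x\|\le2R$ and $w^Ty_r>\gamma/4$ for some $r\ge s$. A premature query satisfies
$$\xi_j^Tx>\tau\|x\|,\qquad\tau=\frac{\gamma}{8R\sqrt m}, \tag{6.4}$$
for one of the last $m$ columns $\xi_j$ of block $r$.

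Fix $s$ and $j$, and let $E$ be the event that some query of stage $s$ satisfies (6.4) under the truncated oracle. If the queries were independent of $\xi_j$, this event would have probability at most $p_0=t_0e^{-n\tau^2/2}$. Data processing for relative entropy [16] gives $\mathbb P(E)\ln(1/p_0)\le I+\ln2$, where $I$ is the mutual information in Lemma 6.2. Hence, for large $n$,
$$\mathbb P(E)\le\frac{n2^{-m/2}/4+\ln2}{n\tau^2/2-\ln t_0}\le\frac{2^{-m/2}}{\tau^2}.$$
There are at most $T^2m$ pairs $(s,j)$. The probability of any premature query is therefore at most $CT^4m^22^{-m/2}$.

Choose $m$, $T$ and the scale $r$ as in (5.3), adjusting $c_0$ and $C_0$ to the constants of Lemma 6.1. For $p\in\{2,3\}$, both $m$ and $T$ grow as positive powers of $1/\epsilon$. The last probability is thus at most $1/4$ for small $\epsilon$, for every seed.

If no query is premature, the truncated oracle returns the exact values of (6.1), so the two runs coincide. If the event of Lemma 6.1 also holds, the output has gradient norm at least $\gamma/72$.

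Now rescale $\phi$ to $(144\epsilon r/\gamma)\phi(x/r)$. On the event of Lemma 6.1, this function belongs to $\mathcal F_p$, and the gradient bound becomes $2\epsilon$. Conditioned on that event, the method succeeds with probability at most $1/4+o(1)$. Hence it succeeds with probability less than $1/2$ on some member of $\mathcal F_p$. Finally, $Tt_0\ge c\,nK_p(\epsilon)$. ∎

## 7. Conclusions.

In high dimension, each level of a chain costs a deterministic derivative-free method as much as a finite difference gradient, up to a term of order $\sqrt n$. This holds for every way of choosing sample points and building models. On the classes studied here, the parity with finite differences sought in [5] is therefore the best possible worst case outcome. An explanation of the practical advantage of model-based methods must rest on something else, such as moderate dimension, additional structure or typical instances.

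The general theorem applies to lower bounds that come from chains, and we do not know whether every natural class has an extremal chain. Our randomized bounds concern two particular classes and exponentially large dimension. A randomized counterpart of Theorem 3.2 in polynomial dimension remains open.
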